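# Sharp conditions for operator norm convergence of spectral clustering on level sets at vanishing scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelletier and Pudlo (2011) proved that the graph Laplacian built on an estimated density level set converges in operator norm on $C^1$ when the scale $h$ is fixed, and proposed to study the case $h\to0$. We determine how far their result extends. For $0\le\beta<1$, the resolvent of the rescaled Laplacian converges in operator norm on $C^{1,\beta}$, up to the boundary of the level set, if and only if the similarity kernel is radial and $nh^{d+2\beta}/\log n\to\infty$. The case $\beta=0$ is the original space $C^1$. The lower bounds hold for every density satisfying the standing assumptions, and already concern a single eigenfunction. On $C^2$, convergence fails for every kernel and every vanishing sequence of scales.

## 1 Introduction

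Spectral clustering represents a data set by the leading eigenvectors of a normalized similarity matrix, and then partitions this representation. For a fixed similarity function, its convergence was established by von Luxburg et al. (2008). Pelletier and Pudlo (2011) combined it with the definition of Hartigan (1975), in which clusters are the components of a density level set. They discard the observations of low estimated density and prove that the remaining operator converges in operator norm on $C^1$. Their kernel is even but need not be radial, and its scale $h$ is fixed. They leave open the behavior of the operator along a sequence $h_n\to0$.

Much is now known about vanishing scales for radial kernels. On domains with boundary, eigenvectors converge in $L^2$-type distances; see García Trillos and Slepčev (2018) and Peoples and Harlim (2021). On closed manifolds, García Trillos et al. (2025) obtain $H^1$ rates, and Calder et al. (2022) obtain rates in an approximate Lipschitz norm when $nh^{d+4}\gtrsim\log n$. The latter authors raise the problem of reaching the connectivity scale with uniform estimates. Wormell and Reich (2021) treat Gaussian kernels on the torus. For homogeneous Poisson clouds, Armstrong and Venkatraman (2023) estimate discrete gradients down to the percolation threshold, after subtracting a random corrector and with a constant that blows up at the boundary. To our knowledge, no earlier result gives uniform convergence of gradients up to the boundary, or a necessary and sufficient condition for convergence in $C^1$ or $C^{1,\beta}$.

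We give such a condition here. There are two obstructions. The first is the fluctuation of the local mean of the sample, and leads to the threshold $nh^{d+2\beta}\gg\log n$. The second is a boundary layer at the edge of the level set, which occurs for every non-radial kernel however slowly $h$ decreases. In their absence, convergence holds, even though the level set is estimated from the same sample. In particular, the threshold for $C^1$ is the connectivity scale. A further boundary layer, present for all kernels, rules out $C^2$.

Section 2 describes the algorithm and its operators. The results are stated in Section 3 and illustrated in Section 4. Section 5 proves convergence and Section 6 proves the lower bounds. Two appendices treat the geometry of level sets and the limit operator.

## 2 Spectral clustering algorithm

### 2.1 Mathematical setting and assumptions

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with law $\mu$, density $f$ and empirical measures $\mathbb P_n$. Fix $t>0$ such that $\mathcal L=\{f\ge t\}$ is nonempty. Given a density estimate $\hat f_n$, set $\mathcal L_n=\{\hat f_n\ge t\}$. Let $B$ be the closed unit ball. The first two assumptions are those of Pelletier and Pudlo.

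> **Assumption 1.** The density $f$ is $C^2$ and bounded together with its first two derivatives, and $\nabla f\ne0$ on $\{f=t\}$.
>
> **Assumption 2.** The kernel $k\ge0$ is even and $C^2$, has support $B$, and is bounded away from zero on $B/2$.
>
> **Assumption 3.** For some $\alpha\in(0,1)$, $\hat f_n\to f$ in $C^{1,\alpha}(\mathbb R^d)$ almost surely.

Thus $\mathcal L$ is a compact $C^2$ domain, possibly disconnected. Assumption 3 strengthens the $C^1$ consistency used at fixed scale. It holds for every $\alpha<1$ for the Gaussian kernel estimate with bandwidth $(\log n/n)^{1/(d+4)}$. Indeed, by Giné and Guillou (2002), that estimate is uniformly consistent and has bounded second derivatives almost surely, and one interpolates.

We normalize $\int k=1$ and set $\Sigma=\int zz^\top k(z)\,dz$. Throughout, $h=h_n\to0$ is deterministic and $\kappa(z)=h^{-d}k(z/h)$.

### 2.2 Algorithm

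Keep the observations lying in $\mathcal L_n$, form the matrix with entries $\kappa(X_j-X_i)$, and divide each row by its sum. The resulting Markov matrix has real eigenvalues $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$. Its leading eigenvectors embed the retained points in the feature space.

### 2.3 Functional operators associated with the matrices of the algorithm

Write $W^0=C^1$, and $W^\beta=C^{1,\beta}$ for $0<\beta<1$. Let $\nu_n$ and $\mu_n$ be the restrictions of $\mathbb P_n$ and $\mu$ to $\mathcal L_n$, and put
$$K_n(x)=\int\kappa(y-x)\,\nu_n(dy),\qquad Q_ng(x)=\frac1{K_n(x)}\int\kappa(y-x)g(y)\,\nu_n(dy).$$
If $K_n>0$ on $\mathcal L_n$, then $Q_n$ acts on $W^\beta(\mathcal L_n)$. It is the operator of Pelletier and Pudlo. Its nonzero eigenvalues are those of the matrix, with the same multiplicities, and the corresponding eigenfunctions extend the eigenvectors.

When $h\to0$, the only possible limit of $Q_n$ is the identity, which is not a norm limit of finite rank operators. The appropriate object is the resolvent $R_n=(I+h^{-2}(I-Q_n))^{-1}$, which has the same eigenfunctions. The function $u=R_ng$ satisfies
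$$u-Q_nu=h^2(g-u),\qquad \|u\|_\infty\le\|g\|_\infty. \tag{2.1}$$

Lemma A.1 provides diffeomorphisms $\varphi_n:\mathcal L\to\mathcal L_n$ tending to the identity. Define, on $W^\beta(\mathcal L)$,
$$\widehat R_ng=\big(R_n(g\circ\varphi_n^{-1})\big)\circ\varphi_n .$$
If $\varphi_n$ is undefined, or if $K_n$ vanishes somewhere on $\mathcal L_n$, we set $\widehat R_n=0$.

The limit operator is $R=(I+A)^{-1}$, where
$$Au=-\frac1{2f^2}\operatorname{div}(f^2\Sigma\nabla u)\ \text{ in }\mathcal L,\qquad \nabla u\cdot\Sigma\mathbf n=0\ \text{ on }\partial\mathcal L,$$
and $\mathbf n$ is the outer normal. On a $C^2$ domain, $R$ maps $L^p$ boundedly to the Sobolev space $W^{2,p}$ for $1<p<\infty$ (Grisvard, 1985, Section 2.4.2). Hence $R:C(\mathcal L)\to C^{1,\alpha}(\mathcal L)$ is bounded.

## 3 Main results

Assumptions 1–3 are in force and $0\le\beta<\alpha$. Consider the condition
$$k\text{ is radial}\qquad\text{and}\qquad \frac{nh^{d+2\beta}}{\log n}\to\infty. \tag{$C_\beta$}$$

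**Theorem 3.1 (Operator norm convergence).** *If $(C_\beta)$ holds, then $\|\widehat R_n-R\|_{W^\beta}\to0$ almost surely. If it fails, this convergence does not hold even in probability.*

Sufficiency is proved in Section 5 by approximating solutions with affine functions on successively smaller balls. This scheme comes from homogenization theory; see Avellaneda and Lin (1987) and Armstrong and Smart (2016). Used directly, it loses $(nh^d)^{-1/2}$ at each of about $\log n$ scales. We show that the slope of the approximation moves by only $(nh^d)^{-1}$ per scale, up to summable terms. This gives the exact threshold when $\beta=0$.

Necessity follows from a stronger statement, which applies both to resolvents and to eigenvectors.

**Theorem 3.2 (Lower bound).** *Suppose that $(C_\beta)$ fails. There are an eigenfunction $\phi$ of $A$, a constant $c>0$ and a subsequence with the following property. For every $C_1$, with probability tending to one along the subsequence, either $K_n$ vanishes somewhere on $\mathcal L_n$, or*
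$$\|u\circ\varphi_n-\phi\|_{W^\beta}\ge c\quad\text{for all }u\in W^\beta(\mathcal L_n)\text{ with }\|u-Q_nu\|_\infty\le C_1h^2 .$$

The scale of spaces cannot be continued to $C^2$, even if the level set is smooth and known.

**Theorem 3.3.** *Suppose that $f$ is $C^\infty$, $\hat f_n=f$ and $\varphi_n=\mathrm{id}$. For every kernel $k$ satisfying Assumption 2 and every $h_n\to0$, there is $g\in C^\infty(\mathcal L)$ such that $\widehat R_ng$ does not converge to $Rg$ in $C^2(\mathcal L)$ in probability.*

**Corollary 3.4.** *Under $(C_\beta)$, almost surely, $h^{-2}(1-\lambda_{n,j})$ tends to the $j$-th eigenvalue of $A$ for each $j$. For each eigenvalue of $A$, the spectral projector of $\widehat R_n$ associated with the corresponding group of eigenvalues converges in operator norm on $W^\beta$.*

The lower bounds do not affect the locally constant eigenvectors, which identify the components of $\mathcal L$. They concern the subsequent eigenvectors, which describe the geometry within a cluster.

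The proofs also cover spectral clustering without preprocessing, when $\mu$ has a positive $C^2$ density on a compact $C^2$ domain: take $\mathcal L_n=\mathcal L$ equal to that domain. We do not treat densities that tend to zero at the edge of their support, nor optimal rates under $(C_\beta)$.

## 4 An example

Let $k_0(z)\propto(1-|z|^2)_+^3$ and, for $m\ge2$,
$$k_m(z)=k_0(z)\Big(1+\tfrac12\operatorname{Re}(z_1+iz_2)^{2m}\Big).$$
These kernels satisfy Assumption 2, so the fixed-scale theorem applies to all of them. A homogeneous harmonic polynomial is orthogonal on spheres to polynomials of lower degree. Thus $k_m$ and $k_0$ share all moments of order less than $2m$, and have the same limit $R$.

Take $h=n^{-\gamma}$ with $\gamma>0$. With $k_0$, convergence on $W^\beta$ holds exactly when $\gamma<1/(d+2\beta)$. With $k_m$, it fails on $C^1$ for every $\gamma$ and every density satisfying Assumption 1. No finite set of moments of the kernel decides the question.

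## 5 Proof of the convergence of $\widehat R_n$ (Theorem 3.1)

Set
$$N=nh^d,\qquad \varepsilon=(\log n/N)^{1/2}.$$
In this section $\varepsilon\to0$, functions are real-valued, and all statements hold almost surely for large $n$. Radial symmetry is not used in Paragraph 5.1.

### 5.1 Preliminaries

Fix a smooth $\theta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $a\in h\mathbb Z^d$, let $\theta_a(x)=\theta((x-a)/h)$ and $U_a=B(a,10\sqrt d\,h)$.

Let $\Gamma$ consist of the functions
$$y\mapsto\gamma_1(y-x)\gamma_2(y-x')\qquad\text{and}\qquad y\mapsto\frac{\gamma_1(y-x)-\gamma_1(y-x')}{|x-x'|^\alpha},$$
where $|x|,|x'|\le10\sqrt d$, and $\gamma_1,\gamma_2$ range over $1,\theta,k,z_ik,z_iz_jk$ and their first partial derivatives. These finitely many functions are bounded and Lipschitz, and $\alpha<1$. Hence $\Gamma$ is uniformly bounded and has polynomial covering numbers in the supremum norm. Define
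$$\zeta_a=\sup_{\gamma,S}\ h^{-d}\Big|\int_S\gamma\Big(\frac{y-a}h\Big)\,(\mathbb P_n-\mu)(dy)\Big|,$$
where $\gamma\in\Gamma$ and $S$ is the intersection of a half-space with a ball contained in $U_a$. Define also the matrices
$$Y_a=h^{-d-2}\iint\theta_a(x)\kappa(y-x)(y-x)(y-x)^\top\,(\mathbb P_n^{\otimes2}-\mu^{\otimes2})(dx,dy).$$

**Lemma 5.1.** *For every cube of $m$ lattice points contained in a fixed bounded set,*
$$\frac1m\sum_a\zeta_a^2\le C\Big(\frac1N+\frac{\varepsilon^2}m\Big),\qquad \Big|\frac1m\sum_aY_a\Big|\le\frac C{\sqrt m}.$$
*In particular, $\zeta_a\le C\varepsilon$.*

**Proof.** Replace $n\mathbb P_n$ by a Poisson process of intensity $n\mu$. Conditioning it to have $n$ points multiplies probabilities by at most $C\sqrt n$. There are $O(n^2)$ cubes, so by Borel–Cantelli it suffices to obtain failure probability $O(n^{-10})$ for each.

For a uniformly bounded class with polynomial uniform covering numbers, the supremum of the normalized empirical process has tail at most $Ce^{-cs^2}$, for every distribution and sample size (van der Vaart and Wellner, 1996, Theorem 2.14.9). Our class qualifies, since the sets $S$ form a VC class. Apply this bound conditionally on the number of points in $U_a$, and apply Bernstein's inequality to that number, whose mean is at most $CN$. We get
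$$P(\zeta_a>s)\le Ce^{-cNs^2},\qquad 0<s\le1 .$$
Since $e^{-cN}$ is smaller than any power of $1/n$, we may multiply $\zeta_a$ and $Y_a$ by $\mathbf 1\{\zeta_a\le1\}$. Then $\mathbb E\exp(cN\zeta_a^2)\le2$. The lattice splits into boundedly many families within which the $U_a$ are disjoint, and the variables therefore independent. Chernoff's bound gives $N\sum\zeta_a^2\le C(m+\log n)$ with the required probability.

Before truncation, $\mathbb E|Y_a|^2\le C$, and $\mathbb EY_a=0$ because the integrand vanishes on the diagonal. The truncated variable thus has mean $O(e^{-cN})$. It is bounded by $C\zeta_a$, by the identity
$$\mathbb P_n^{\otimes2}-\mu^{\otimes2}=\mathbb P_n\otimes(\mathbb P_n-\mu)+(\mathbb P_n-\mu)\otimes\mu. \tag{5.1}$$
The tail bound for sums of independent sub-Gaussian variables now bounds the average by $C\varepsilon/\sqrt m+Ce^{-cN}$. $\square$

Let $H$ be the tangent half-space of $\mathcal L_n$ at a boundary point within $O(h)$ of $a$, or let $H=\mathbb R^d$ if $U_a\subset\mathcal L_n$. By Lemma A.1, $\mathcal L_n$ and $H$ agree in $U_a$ outside a slab of width $Ch^{1+\alpha}$. The empirical mass of this slab in $U_a$ is at most $Ch^d(h^\alpha+\zeta_a)$. Consequently, for $\gamma\in\Gamma$ and balls $S\subset U_a$,
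$$h^{-d}\Big|\int_S\gamma\Big(\frac{y-a}h\Big)\,(\nu_n-\nu)(dy)\Big|\le C(\zeta_a+h^\alpha),\qquad \nu=\mu_n\ \text{ or }\ \nu=f(a)\mathbf 1_H\,dy. \tag{5.2}$$
This holds regardless of how $\mathcal L_n$ depends on the sample. It implies that $K_n\asymp1$ on $\mathcal L_n$, and that $\nu_n(B(x,r))\asymp r^d$ for $x\in\mathcal L_n$ and $h/20\le r\le1$.

For a ball $B_r$ centered in $\mathcal L_n$, put
$$\|v\|_r^2=r^{-d}\int_{B_r}v^2\,d\nu_n,\qquad [v]_r^2=\frac{r^{-d}}{h^2}\iint_{B_r\times B_r}\kappa(y-x)\,(v(y)-v(x))^2\,d\nu_n^{\otimes2},$$
and $\langle v\rangle_r=[v]_r+\|v\|_r/r$. For small $r\ge h$, the set $B_r\cap\mathcal L_n$ contains a ball of radius $r/3$. The mass bounds then give
$$\|l\|_r\ge cr|\nabla l|\quad\text{for every affine }l. \tag{5.3}$$

For each $a$ such that $\operatorname{supp}\theta_a$ meets $\mathcal L_n$, let $v_a$ be the $\nu_n$-mean of $v$ over $U_a$. Set
$$\tilde v=\sum_av_a\theta_a\ \text{ on }\mathcal L_n,\qquad G_a^2=h^{-d-2}\int_{U_a}(v-v_a)^2\,d\nu_n .$$
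Write $a\sim b$ if $|a-b|\le3\sqrt d\,h$.

**Lemma 5.2.** *We have $|v_a-v_b|\le Ch(G_a+G_b)$ for $a\sim b$. If $Ch\le r\le c$ and $l$ is affine, then*
$$h^d\sum_{a\in B_{3r/2}}G_a^2+\int_{B_r\cap\mathcal L_n}|\nabla\tilde v|^2\le Cr^d[v]_{2r}^2,\qquad \int_{B_r\cap\mathcal L_n}\tilde v^2\le Cr^d\|v\|_{2r}^2,$$
$$\|v-l\|_r^2\le Cr^{-d}\int_{B_{2r}\cap\mathcal L_n}(\tilde v-l)^2+Ch^2\big([v]_{2r}^2+|\nabla l|^2\big).$$

**Proof.** The first claim holds because $\nu_n(U_a\cap U_b)\ge ch^d$. Any two points of $U_a\cap\mathcal L_n$ are linked by a chain of boundedly many overlapping balls of radius $h/20$ centered in $\mathcal L_n$. Each has mass comparable to $h^d$, and $\kappa\ge ch^{-d}$ between consecutive balls. Averaging the triangle inequality along such chains bounds $G_a$ by $C[v]_{Ch}$ on a ball centered near $a$. Summing over $a$ gives the bound on $\sum G_a^2$.

On the $h$-neighborhood of $\operatorname{supp}\theta_a$ in $\mathcal L_n$, which has volume at least $ch^d$,
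$$|\tilde v-v_a|+h|\nabla\tilde v|\le Ch\sum_{b\sim a}G_b .$$
Moreover $v_a^2\le Ch^{-d}\int_{U_a}v^2d\nu_n$, and $l$ oscillates by at most $Ch|\nabla l|$ on $U_a$. The remaining inequalities follow by summation. $\square$

### 5.2 Regularity up to the boundary

From now on in this section $k$ is radial, so that $\Sigma=\sigma^2I$. Let
$$\mathcal E(v,w)=\frac1{2h^2}\iint\kappa(y-x)(v(y)-v(x))(w(y)-w(x))\,d\nu_n^{\otimes2}=h^{-2}\int K_n\,(v-Q_nv)\,w\,d\nu_n .$$

Call $B_r$, with $Ch\le r\le c$, *admissible* if it is contained in $\mathcal L_n$ or centered on $\partial\mathcal L_n$. Place its center at the origin. In the boundary case, choose coordinates in which $\mathcal L_n$ is locally $\{x_d\ge\psi(x')\}$, with $\psi(0)=0$ and $|\nabla\psi|\le Cr^\alpha$.

A smooth function $w$ is *admissible* if, in the boundary case, it is even in $x_d$. There is no restriction in the interior case. It is *normalized* if $|D^jw|\le r^{1-j}$ for $j=1,2,3$. Set
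$$\delta(r)=r^\alpha+N^{-1/2}+\varepsilon h/r,\qquad \delta_*(r)=r^\alpha+(h/r)^{1/2},\qquad c_0=\sigma^2f(0)^2/2 .$$

**Lemma 5.3.** *Let $B_r$ and $w$ be admissible, with $w$ normalized. Put $\iota=0$ if $w$ is affine and $\iota=h/r$ otherwise.*

1. *If $v$ or $w$ vanishes outside $B_{r/4}$, then*
$$r^{-d}\Big|\mathcal E(w,v)+c_0\int_{\mathcal L_n}\tilde v\,\Delta w\Big|\le C(\delta(r)+\iota)\langle v\rangle_r .$$
2. *If $w$ vanishes outside $B_{r/4}$ and $l$ is admissible and affine, then $r^{-d}|\mathcal E(l,w)|\le C\delta_*(r)|\nabla l|$.*

**Proof.** 1. Define $\mathcal E'$ like $\mathcal E$, with $\mu_n$ in place of $\nu_n$. Then
$$\mathcal E(w,v)=\mathcal E'(w,\tilde v)+\mathcal E(w,v-\tilde v)+(\mathcal E-\mathcal E')(w,\tilde v).$$
Only points of $B_{r/3}$ contribute. Let
$$Tw(x)=h^{-2}\int\kappa(y-x)(w(y)-w(x))\,\mu_n(dy),$$
and define $T_nw$ likewise with $\nu_n$. Let $\mathcal S$ be the set of points of $\mathcal L_n$ within $h$ of its boundary. On $B_{r/2}\cap\mathcal L_n$,
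$$|f\,Tw-c_0\Delta w|\le C(1+\iota/r)+Ch^{-1}(r^\alpha+\iota)\mathbf 1_{\mathcal S}. \tag{5.4}$$
Outside $\mathcal S$ this is Taylor's formula. For $x\in\mathcal S$, the second-order terms are $O(\iota/h)$. Near $x$, the domain differs from $\{y_d\ge\psi(x')\}$ within a slab of width $Chr^\alpha$. Since $k$ is radial, $h^{-1}\int\kappa(y-x)(y-x)\mu_n(dy)$ is a bounded multiple of $e_d$, up to $O(r^\alpha)$. Evenness gives $|\partial_dw(x)|\le C(r^\alpha+\iota)$, and (5.4) follows.

Integration along vertical segments gives
$$h^{-1}\int_{\mathcal S\cap B_{r/3}}|\tilde v|\le C\int_{\mathcal L_n\cap B_{r/2}}\big(|\nabla\tilde v|+|\tilde v|/r\big)\le Cr^d\langle v\rangle_r .$$
Hence $\mathcal E'(w,\tilde v)=-\int\tilde v\,Tw\,d\mu_n$ differs from $-c_0\int_{\mathcal L_n}\tilde v\Delta w$ by at most $Cr^d(r^\alpha+\iota)\langle v\rangle_r$.

Next, (5.2) and (5.4) give $h|T_nw|\le C(\zeta_a+r^\alpha+\iota)$ on $\mathcal L_n\cap\operatorname{supp}\theta_a$. Therefore
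$$|\mathcal E(w,v-\tilde v)|=\Big|\sum_a\int\theta_a(v-v_a)T_nw\,d\nu_n\Big|\le Ch^d\sum_{a\in B_{r/2}}(\zeta_a+r^\alpha+\iota)G_a .$$

Finally,
$$(\mathcal E-\mathcal E')(w,\tilde v)=\sum_{a\sim b}\frac{v_b-v_a}{2h^2}\iint\theta_a(x)\theta_b(y)\kappa(y-x)(w(y)-w(x))\,d(\nu_n^{\otimes2}-\mu_n^{\otimes2}).$$
Write $w(y)-w(x)=\nabla w(a)\cdot(y-x)+O(h\iota)$, split the measure as in (5.1), and use (5.2). Each summand is at most $Ch^d(G_a+G_b)(\zeta_a+h^\alpha+\iota)$. The Cauchy–Schwarz inequality and Lemmas 5.1 and 5.2 bound both sums by $Cr^d(\delta(r)+\iota)\langle v\rangle_r$.

2\. Assume $|\nabla l|=1$. Insert $\sum_a\theta_a(x)=1$ in $r^{-d}\mathcal E(l,w)$ and linearize $w$ at $a$, at a cost $O(h/r)$. Group the lattice points in cubes of side about $\sqrt{hr}$. Cubes for which some $U_a$ meets $\partial\mathcal L_n$ contribute $O(\sqrt{h/r})$. The other points contribute
$$(h/r)^d\sum_a\nabla l^\top\big(c_0I+\tfrac12Y_a+O(r)\big)\nabla w(a).$$
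On each cube, $\nabla w$ oscillates by $O(\sqrt{h/r})$, and the average of $Y_a$ is $O((h/r)^{d/4})$ by Lemma 5.1. Up to $O(\delta_*(r))$, we are left with $c_0r^{-d}\int_{\mathcal L_n}\nabla l\cdot\nabla w$. By the divergence theorem this is $O(r^\alpha)$, because $|w|\le r$ and $|\nabla l\cdot\mathbf n|\le Cr^\alpha$ on $\partial\mathcal L_n\cap B_r$. $\square$

Fix now a function $u$ on $\mathcal L_n$ such that
$$\|u\|_\infty\le1,\qquad\|u-Q_nu\|_\infty\le2h^2. \tag{5.5}$$
On an admissible ball, let $l_r$ minimize $\|u-l\|_r$ among admissible affine functions. Put
$$E(r)=\|u-l_r\|_r/r,\qquad p_r=\nabla l_r,\qquad \omega(r)=\delta(r)(1+|p_r|).$$
For any $v$, set $\bar v=\tilde v$ in the interior case, and $\bar v(x',x_d)=\tilde v(x',|x_d|+\psi(x'))$ in the boundary case. Let $\varrho_s$ be a standard radial mollifier supported in $B_s$, and define the averaged slope $\pi_r=\nabla(\bar u*\varrho_{r/200})(0)$.

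**Lemma 5.4.** *There are $\vartheta\in(0,1/800)$ and $C$ such that, for all sufficiently large $M$ and sufficiently small $r_*$, every admissible ball with $Mh\le r\le r_*$ satisfies*
$$E(\vartheta r)\le\tfrac12\vartheta^\alpha E(r)+C\omega(r), \tag{5.6}$$
$$|\pi_r-p_r|\le C\big(E(r)+|p_r|h/r\big), \tag{5.7}$$
$$|\pi_{\vartheta r}-\pi_r|\le C(\delta(r)+h/r)\big(E(r)+\omega(r)\big)+C\delta_*(r)(1+|p_r|). \tag{5.8}$$

**Proof.** Let $v=u-l_r$, and omit the argument $r$. By (5.5), $|\mathcal E(u,g)|\le C\int|g|\,d\nu_n$. Together with Lemma 5.3(1) for $l_r$, this gives
$$r^{-d}|\mathcal E(v,g)|\le C\omega\langle g\rangle_r\quad\text{whenever $g$ vanishes outside }B_{r/4}. \tag{5.9}$$
Take $g=\chi^2v$, where $\chi$ is a cutoff supported in $B_{r/4}$, equal to one on $B_{r/8}$, with $|\nabla\chi|\le C/r$. The identity
$$(v(x)-v(y))(g(x)-g(y))=\big((\chi v)(x)-(\chi v)(y)\big)^2-v(x)v(y)(\chi(x)-\chi(y))^2$$
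yields $[\chi v]_r^2\le CE^2+C\omega([\chi v]_r+E)$. Hence $\langle v\rangle_{r/8}\le C(E+\omega)$, and by Lemma 5.2,
$$\int_{B_{r/32}}\bar v^2\le Cr^{d+2}E^2,\qquad\int_{B_{r/32}}|\nabla\bar v|^2\le Cr^d(E+\omega)^2. \tag{5.10}$$

Let $w$ be admissible, normalized and supported in $B_{r/64}$. By (5.9) and Lemma 5.3(2), $r^{-d}|\mathcal E(v,w)|\le C\min(\delta,\delta_*)(1+|p_r|)$. Apply Lemma 5.3(1) on $B_{r/8}$, and note that flattening the boundary changes $\Delta w$ by $O(r^{\alpha-1})$. We obtain
$$r^{-d}\Big|\int\bar v\,\Delta w\Big|\le CZ,\qquad Z=(\delta+h/r)(E+\omega)+\min(\delta,\delta_*)(1+|p_r|). \tag{5.11}$$
Admissibility of $w$ can now be dropped, since in the boundary case its odd part contributes zero.

For $0<\tau<1/200$, Newton's theorem gives $\varrho_{\tau r}-\varrho_{r/200}=\Delta\Psi$, with $\Psi$ smooth and supported in $B_{r/200}$. Up to factors depending on $\tau$, the functions $r^{d-1}\Psi$ and $r^d\partial_i\Psi$ are normalized. Applying (5.11) to their translates shows that, on $B_{r/200}$,
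$$r^{-1}\big|\bar v*(\varrho_{\tau r}-\varrho_{r/200})\big|+\big|\nabla\bar v*(\varrho_{\tau r}-\varrho_{r/200})\big|\le C_\tau Z. \tag{5.12}$$

Let $l'$ be the affine Taylor polynomial of $\bar v*\varrho_{r/200}$ at $0$. It is admissible. By (5.10), its slope is $O(E)$ and the Taylor remainder on $B_{4\vartheta r}$ is $O(\vartheta^2rE)$. Also,
$$\|\bar v-\bar v*\varrho_{\tau r}\|_{L^2(B_{r/200})}\le C\tau r^{1+d/2}(E+\omega).$$
These bounds, (5.12) and the last inequality of Lemma 5.2 give
$$E(\vartheta r)\le C\vartheta E+C\vartheta^{-1-d/2}(\tau+h/r)(E+\omega)+C_\tau\vartheta^{-1}Z .$$
Choose $\vartheta$ with $C\vartheta\le\vartheta^\alpha/4$, then $\tau$ small, and then $M$ large and $r_*$ small. Since $Z\le(\delta+h/r)E+C\omega$, this proves (5.6).

Finally, $|\bar l_r-l_r|\le Ch|p_r|$. So (5.7) follows from (5.10), and (5.8) follows from (5.12) with $\tau=\vartheta/200$. $\square$

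**Proposition 5.5.** *Let $\Lambda(s)=\min\{s^\alpha,\log(2+s),\log(1/\varepsilon)\}$. Under (5.5), the function $U=Q_nu$ satisfies $\|\nabla U\|_\infty\le C$ and*
$$|\nabla U(x)-\nabla U(y)|\le C|x-y|^\alpha+C\varepsilon\Lambda(|x-y|/h),\qquad x,y\in\mathcal L_n .$$

**Proof.** *Step 1: a chain of balls.* Let $x_0$ be a boundary point nearest to $x$, and let $D=|x-x_0|$. If $2D>r_*$, take the balls $B(x,\vartheta^jr_*/2)$. Otherwise take $B(x_0,\vartheta^jr_*)$ as long as the radius is at least $2D$, and continue with $B(x,\vartheta^iD)$, $i\ge0$. Stop before the radius falls below $Mh$.

This gives nested admissible balls with radii $r_0>\dots>r_J$, where $J\le C\log n$. Consecutive ratios lie in $[\vartheta/2,1/2]$, and the $j$-th ball contains $B(x,r_j/2)$. We index all quantities by $j$. At every step, including the change of center, $l_j$ is admissible on the next ball. So, by (5.3),
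$$E_{j+1}+|p_{j+1}-p_j|\le CE_j. \tag{5.13}$$

*Step 2: the slopes.* Let $\Pi=r_*^{-2}+\max_j|p_j|$. We have $E_0+|p_0|\le C/r_*$ and $\delta(\vartheta r)\ge\vartheta^\alpha\delta(r)$. By (5.6), $E_{j+1}/\delta_{j+1}\le\frac12E_j/\delta_j+C\Pi$, except at the single change of center, where (5.13) applies. Hence
$$E_j\le C\Pi\delta_j .$$
For concentric steps, (5.8) now gives
$$|\pi_{j+1}-\pi_j|\le C\Pi\big(N^{-1}+\delta_*(r_j)\big).$$
The terms $N^{-1}$ sum to at most $C\varepsilon^2$. Sum separately over the two parts of the chain, and use (5.7) and (5.13) at their ends. For $i\le j$ this yields
$$|p_j-p_i|\le C\Pi\big(r_i^\alpha+(h/r_j)^{1/2}+\varepsilon\big). \tag{5.14}$$
Here $C$ does not depend on $M$ or $r_*$. Fix these so that the right side is at most $\Pi/2$. Taking $i=0$ gives $\Pi\le Cr_*^{-2}$. From here on, constants may depend on $M$ and $r_*$.

Use (5.14) for radii above $h/\varepsilon^2$. Below that radius, use (5.13) and $E_j\le C(r_j^\alpha+\varepsilon)$. We get
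$$|p_J-p_i|\le Cr_i^\alpha+C\varepsilon\Lambda(r_i/h). \tag{5.15}$$

*Step 3: the scale $h$.* Define the normalized local mean
$$m_n(y)=\frac1{K_n(y)}\int\kappa(y'-y)\,\frac{y'-y}h\,\nu_n(dy'). \tag{5.16}$$
Then $(U-l_J)/h=h^{-1}Q_n(u-l_J)+p_J\cdot m_n$. Consider these functions on $B(x,h)\cap\mathcal L_n$, in the variable $y/h$. The function $1/K_n$ is bounded in $C^{1,\alpha}$, and the first term has $C^{1,\alpha}$ norm at most $CE_J$.

In the second term, replace $\nu_n$ in the numerator by a constant multiple of Lebesgue measure on $H$. Here $H$ is the tangent half-space at the center of the last ball, or $\mathbb R^d$ if that ball is interior. The numerator then vanishes identically, because $k$ is radial and $p_J$ is parallel to $\partial H$. By (5.2) and the definition of $\Gamma$, the true numerator has $C^{1,\alpha}$ norm at most $C(\varepsilon+h^\alpha)$.

It follows that $|\nabla U(x)-p_J|\le C(\varepsilon+h^\alpha)$, so $\nabla U$ is bounded. It also follows that
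$$|\nabla U(x)-\nabla U(y)|\le C(\varepsilon+h^\alpha)(|x-y|/h)^\alpha\quad\text{for }|x-y|\le h .$$

*Step 4: larger distances.* Let $\rho=|x-y|\in[h,r_*/8]$. In the chains of $x$ and $y$, take the last balls of radius at least $4\rho$. Both have radius $O(\rho)$ and contain $B(x,\rho)$. By (5.3), their slopes differ by at most $C(\rho^\alpha+\varepsilon)$. Combine this with (5.15) and Step 3. For $\rho>r_*/8$, the bound on $\nabla U$ suffices. $\square$

### 5.3 Proof of sufficiency in Theorem 3.1, and of Corollary 3.4

Under $(C_\beta)$, we have $\varepsilon=o(h^\beta)$. Take any $g_n$ in the unit ball of $W^\beta(\mathcal L)$, and set $u_n=R_n(g_n\circ\varphi_n^{-1})$. By (2.1), $u_n$ satisfies (5.5) and
$$(1+h^2)u_n=Q_nu_n+h^2g_n\circ\varphi_n^{-1}.$$
Apply Proposition 5.5, using $\Lambda(s)\le Cs^\beta$ if $\beta>0$ and $\varepsilon\log(1/\varepsilon)\to0$ if $\beta=0$. The functions $\hat u_n=\widehat R_ng_n$ are bounded in $C^1$, and
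$$\sup_{0<|x-y|\le\rho}\frac{|\nabla\hat u_n(x)-\nabla\hat u_n(y)|}{|x-y|^\beta}\le C\rho^{\alpha-\beta}+o(1).$$
By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\hat u_n\to u$ in $W^\beta$ and $g_n\to g$ uniformly.

For smooth $w$, we have $\mathcal E(u_n,w)=\int K_n(g_n\circ\varphi_n^{-1}-u_n)w\,d\nu_n$. The measures $\nu_n$ converge weakly to $\mu|_{\mathcal L}$. By (5.2), the functions $K_n(x)$ and $h^{-2}\int\kappa(y-x)(y-x)(y-x)^\top\nu_n(dy)$ are bounded, and converge to $f$ and $\sigma^2fI$ locally uniformly in the interior of $\mathcal L$. In the limit,
$$\frac{\sigma^2}2\int_{\mathcal L}f^2\,\nabla u\cdot\nabla w=\int_{\mathcal L}f^2(g-u)w .$$
Thus $u=Rg$. Since also $Rg_n\to Rg$ in $W^\beta$, we conclude that $(\widehat R_n-R)g_n\to0$. The sequence $g_n$ was arbitrary, so $\widehat R_n\to R$ in operator norm.

The operator $R$ is compact on $W^\beta$. Under norm convergence, an isolated eigenvalue of finite multiplicity is approximated with its total multiplicity, the associated projectors converge in norm, and the spectrum is upper semicontinuous (Kato, 1995, IV.§3). This gives Corollary 3.4. $\square$

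## 6 Proof of the lower bounds

### 6.1 Preliminaries

We keep the notation $N$, $\varepsilon$ and $m_n$, without assuming that $\varepsilon\to0$. For an eigenfunction $\phi$ of $A$, write $\phi_n=\phi\circ\varphi_n^{-1}$.

**Lemma 6.1.** *Suppose that $K_n>0$ on $\mathcal L_n$ and $\|u-Q_nu\|_\infty\le C_1h^2$. Set $\eta=\|u\circ\varphi_n-\phi\|_{W^\beta}$. For all $x\in\mathcal L_n$,*
$$|\nabla\phi_n(x)\cdot m_n(x)|\le C\eta\big(h^\beta+|m_n(x)|\big)+Ch^\alpha+C_1h .$$

**Proof.** The functions $\phi_n$ are bounded in $C^{1,\alpha}$, and $\|u-\phi_n\|_{W^\beta}\le C\eta$. Taylor's formula gives
$$Q_nu(x)-u(x)=h\nabla u(x)\cdot m_n(x)+O(h^{1+\alpha}+\eta h^{1+\beta}).$$
Divide by $h$ and use $|\nabla u-\nabla\phi_n|\le C\eta$. $\square$

**Lemma 6.2.** *Suppose that $h=o(\varepsilon)$ along a subsequence, and that $\nabla\phi\not\equiv0$. With probability tending to one along that subsequence, either $K_n$ vanishes somewhere on $\mathcal L_n$, or some $x\in\mathcal L_n$ satisfies*
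$$|m_n(x)|\le C\varepsilon,\qquad\nabla\phi_n(x)\cdot m_n(x)\ge c\varepsilon .$$

**Proof.** Choose a closed ball $B_0$ in the interior of $\mathcal L$ on which $\nabla\phi\ne0$. Eventually $B_0\subset\mathcal L_n$, so there we may replace $\nu_n$ by $\mathbb P_n$. Since $nh^{d+2}=o(\log n)$ and $d\ge2$, the ball $B_0$ contains at least $n^{1/3}$ disjoint balls $B(x_i,h)$. Poissonize as in Lemma 5.1. We construct events $\Omega_i$, depending only on the points in $B(x_i,h)$, with $P(\Omega_i)\ge n^{-1/4}/2$. For the original sample, the probability that none occurs is then at most $C\sqrt n\exp(-n^{1/12}/2)$.

If $N\le c_1\log n$, with $c_1$ small, let $\Omega_i$ be the event that $B(x_i,h)$ is empty. Its probability is at least $e^{-CN}\ge n^{-1/4}$.

Otherwise $\varepsilon$ is bounded. Put $s=c_2\varepsilon$, with $c_2$ small, and $\xi_i=\nabla\phi(x_i)/|\nabla\phi(x_i)|$. Let
$$\Omega_i=\big\{|m_n(x_i)-s\Sigma\xi_i|\le s\,\lambda_{\min}(\Sigma)/2\big\}.$$
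Define $P'$ by multiplying the intensity on $B(x_i,h)$ by $1+s\,\xi_i\cdot(y-x_i)/h$. Under $P'$, the numerator and denominator in (5.16) have means $f(x_i)s\Sigma\xi_i+O(h)$ and $f(x_i)+O(h)$, and variances $O(1/N)$. As $h+N^{-1/2}=o(s)$, we have $P'(\Omega_i)\to1$ uniformly in $i$. Moreover,
$$\mathbb E\,(dP'/dP)^2\le\exp(CNs^2)\le n^{1/4}.$$
The Cauchy–Schwarz inequality gives $P(\Omega_i)\ge n^{-1/4}/2$. Since $\nabla\phi_n\to\nabla\phi$ uniformly on $B_0$, the point $x_i$ has the stated properties on $\Omega_i$. $\square$

### 6.2 Proof of Theorem 3.2 and of necessity in Theorem 3.1

Suppose first that $nh^{d+2\beta}/\log n$ is bounded along a subsequence. Then $\varepsilon\ge ch^\beta$, so $h^\alpha=o(\varepsilon)$. Take any eigenfunction with nonzero eigenvalue. With probability tending to one, unless $K_n$ vanishes, Lemmas 6.1 and 6.2 give $c\varepsilon\le C\eta\varepsilon+o(\varepsilon)$. Hence $\eta$ is bounded below.

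In the remaining case, $\varepsilon\to0$ and $k$ is not radial. Take $\phi$, $x_0$, $\mathbf n$ and $s$ from Proposition B.1, and let $x_n=\varphi_n(x_0)-sh\mathbf n$. This point belongs to $\mathcal L_n$ for large $n$. By (5.2), almost surely,
$$\nabla\phi_n(x_n)\cdot m_n(x_n)\longrightarrow\frac{\nabla\phi(x_0)\cdot\int_{z\cdot\mathbf n\le s}zk(z)\,dz}{\int_{z\cdot\mathbf n\le s}k(z)\,dz}\ne0 .$$
Lemma 6.1 again bounds $\eta$ below. This proves Theorem 3.2.

If $A\phi=\lambda\phi$, set $g=(1+\lambda)\phi$, so that $Rg=\phi$. By (2.1), Theorem 3.2 applies to $u=R_n(g\circ\varphi_n^{-1})$. Therefore $\widehat R_ng$ does not converge to $Rg$ in probability. $\square$

### 6.3 Proof of Theorem 3.3

The eigenfunctions are now smooth. By Paragraph 6.2 with $\beta=0$, we may assume that $k$ is radial and $\varepsilon\to0$.

Suppose that $\varepsilon/h\to\infty$ along a subsequence, and take $g=(1+\lambda)\phi$ with $A\phi=\lambda\phi$, $\lambda\neq0$. If $u_n=R_ng$ tended to $\phi$ in $C^2$, then (2.1) and Taylor's formula would give $\nabla u_n\cdot m_n=O(h)$ uniformly. This contradicts Lemma 6.2. We may thus assume that $\varepsilon=O(h)$.

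Place the origin on $\partial\mathcal L$, with inner normal $e_d$. Near the boundary, let $D(x)$ be the distance to it and $b(x)$ the nearest boundary point. Define
$$\phi(x)=\chi(D(x))\big(D(x)^2-2b_1(x)^2\big),$$
where $\chi$ is a cutoff with small support, equal to one near $0$. This function is smooth, satisfies the Neumann condition, and equals $x_d^2-2x_1^2+O(|x|^3)$. Put $g=\phi+A\phi$ and $\lambda=-A\phi(0)$.

Suppose that $u_n=R_ng\to\phi$ in $C^2$ in probability, hence almost surely along a subsequence. Then $q_n=\nabla u_n(0)\to0$ and, for bounded $z$ with $hz\in\mathcal L$,
$$u_n(hz)=u_n(0)+h\,q_n\cdot z+h^2(z_d^2-2z_1^2)+o(h^2).$$
Evaluate (2.1) at $she_d$, for $s\in[0,1/2)$. Since the boundary is smooth, (5.2) holds with $h$ in place of $h^\alpha$. We find
$$\frac{q_n\cdot m_n(she_d)}h+\frac{\int_{z_d\ge-s}(2sz_d+z_d^2-2z_1^2)\,k(z)\,dz}{\int_{z_d\ge-s}k(z)\,dz}\longrightarrow\lambda .$$
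The tangential part of $m_n(she_d)$ is $O(\varepsilon+h)=O(h)$, so it contributes $o(1)$. Its normal part has a positive limit. Hence $q_n\cdot e_d/h$ converges to a finite number $a$, and
$$\int_{z_d\ge-s}\big((a+2s)z_d+z_d^2-2z_1^2-\lambda\big)k(z)\,dz=0,\qquad0\le s<1/2 .$$
Differentiating in $s$ gives
$$(s^2+as+\lambda)\int k(z',-s)\,dz'=2\int_{z_d\ge-s}z_dk(z)\,dz-2\int z_1^2k(z',-s)\,dz' .$$
As $k$ is radial, $zk(z)=-\nabla\Theta(z)$ for a compactly supported function $\Theta$. Integration by parts shows that both integrals on the right equal $\int\Theta(z',-s)\,dz'$. The integral on the left is positive by Assumption 2. So $s^2+as+\lambda$ vanishes on an interval, which is impossible. $\square$

## A Geometry of level sets

**Lemma A.1.** *Almost surely, for large $n$, the following hold.*

1. *In a ball of fixed radius about any of its boundary points, and in suitable orthonormal coordinates, $\mathcal L_n=\{x_d\ge\psi(x')\}$ with $\psi(0)=0$ and $|\nabla\psi(x')|\le C|x'|^\alpha$.*
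2. *There are diffeomorphisms $\varphi_n:\mathcal L\to\mathcal L_n$ that tend to the identity in $C^1$ and are bounded in $C^{1,\alpha}$, as are their inverses.*

**Proof.** Near $\{\hat f_n=t\}$, the gradients $\nabla\hat f_n$ are bounded away from zero and uniformly $\alpha$-Hölder. The implicit function theorem gives statement 1.

Choose a smooth vector field $V$ with $V\cdot\nabla f\ge1$ on a neighborhood of $\partial\mathcal L$. Let $\chi$ be a cutoff supported in that neighborhood and equal to one near $\partial\mathcal L$. Near $\operatorname{supp}\chi$, the equation $\hat f_n(x+sV(x))=f(x)$ has a unique small root $s_n(x)$. It tends to zero uniformly and is bounded in $C^{1,\alpha}$, so it tends to zero in $C^1$. Thus $\varphi_n=\mathrm{id}+\chi s_nV$ is eventually a diffeomorphism of $\mathbb R^d$ with the stated bounds. Near $\partial\mathcal L$ we have $\hat f_n\circ\varphi_n=f$. Elsewhere $|f-t|$ is bounded below and $\hat f_n\circ\varphi_n\to f$ uniformly. Hence $\varphi_n(\mathcal L)=\mathcal L_n$. $\square$

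By statement 1, nearby points $x,y\in\mathcal L_n$ are joined within $\mathcal L_n$ by a path of length at most $C|x-y|$. This justifies the chaining arguments and Taylor expansions above.

## B Kernels and the limit operator

For a radial kernel, the first moment over a half-space is normal to its boundary. This is the usual source of the Neumann condition; see Coifman and Lafon (2006) and Zhou and Belkin (2011). We need a converse. The Fourier argument at the end of the proof is essentially the characterization of spherical distributions by Eaton (1986).

**Proposition B.1.** *Let $F(\mathbf n,s)=\int_{z\cdot\mathbf n\le s}zk(z)\,dz$. If $k$ is not radial, there are an eigenfunction $\phi$ of $A$, a point $x_0\in\partial\mathcal L$ with outer normal $\mathbf n$, and $s\ge0$, such that $\nabla\phi(x_0)\cdot F(\mathbf n,s)\ne0$.*

**Proof.** Suppose that all these products vanish. Fix $s\ge0$ and write
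$$F(\mathbf n(x),s)=c(x)\Sigma\mathbf n(x)+\tau(x),$$
with $\tau$ tangent to $\partial\mathcal L$. The field $\tau$ is $C^1$. By the boundary condition, $\tau\cdot\nabla\phi=0$ for every eigenfunction. Integrating by parts on the closed hypersurface $\partial\mathcal L$ gives
$$\int_{\partial\mathcal L}\phi\,\operatorname{div}_{\partial\mathcal L}(\chi\tau)=0\qquad\text{for all }\chi\in C^1(\partial\mathcal L).$$
The eigenfunctions span a dense subspace of $H^1(\mathcal L)$. By the trace theorem, the identity extends to all $\phi\in H^1(\mathcal L)$. Taking $\phi$ linear gives $\int\chi\tau=0$ for every $\chi$, so $\tau=0$.

Since $\mathcal L$ is compact, every unit vector is an outer normal. Therefore $F(\mathbf n,s)$ is parallel to $\Sigma\mathbf n$ for all $\mathbf n$ and all $s\ge0$. Evenness of $k$ gives $F(\mathbf n,-s)=F(\mathbf n,s)$, so the same holds for $s<0$.

Thus, for $q\perp\Sigma\mathbf n$, the image of the signed measure $(q\cdot z)k(z)\,dz$ under $z\mapsto z\cdot\mathbf n$ is zero. Taking Fourier transforms, $\nabla\hat k(\xi)$ is parallel to $\Sigma\xi$ for all $\xi\neq0$. Hence $\hat k$ is constant on the ellipsoids $\xi^\top\Sigma\xi=\text{const}$, which are connected because $d\ge2$. It follows that $k(\Sigma^{1/2}\,\cdot)$ is radial. Its support $\Sigma^{-1/2}B$ must then be a ball. So $\Sigma$ is a multiple of the identity and $k$ is radial, a contradiction. $\square$
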